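# How Often Should the Planner Ask? Tight Tradeoffs between Regret and LLM Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Planner-Actor-Reporter model of He, Chen, Zhang and Yang (2024), a pretrained large language model (LLM) answers a prompt with a subgoal drawn from a posterior mixture of expert policies. Their Planner submits each prompt once. We determine what is gained by submitting it several times. Fix the horizon $H\ge3$ and a set of at least three subgoals, and allow polynomially many latent environments, with no separation between them. With at most $m$ calls per step, the minimax Bayesian regret over $T$ episodes is, up to logarithmic factors,

$$\sqrt T\cdot\max\{1,\sqrt T/m\}^{\frac{H-2}{3H-4}}.$$

If the Planner may execute only subgoals that the LLM returned, the exponent becomes $(H-2)/H$. In particular, the optimal rate with one call is $T^{(2H-3)/(3H-4)}$, and $\epsilon$-greedy attains it. Although $\sqrt T$ regret requires bursts of about $\sqrt T$ calls, fewer than two calls per step suffice on average. The Planner draws a heavy-tailed number of calls once per episode and chooses uniformly among the distinct answers. The heavy tail is necessary: a bounded moment of any order above one forces polynomially larger regret. Finally, we show that the bursts do not amplify the LLM's pretraining error.

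## 1 Introduction

An LLM agent solves a physical task by repeatedly asking a language model what to do next. He et al. (2024) formalized such agents as Planner-Actor-Reporter (PAR) systems. The Planner obtains subgoals from the LLM, the Actor executes them, and the Reporter describes the outcome in words. Under their pretraining distribution, the LLM performs Bayesian aggregated imitation learning (BAIL): each call draws an environment from the posterior and returns the next subgoal of that environment's expert. They show that following these answers can fail. Their remedy is an $\epsilon$-greedy Planner with regret $\tilde{\mathcal O}(\sqrt{T/\eta})$, which must be given an exploration policy separating every pair of environments by $\eta$.

That Planner calls the LLM once per step. The number of calls matters because different calls draw environments independently. A plan supported by posterior mass $q$ is started with probability $q$, but it may be finished with probability only $q^{H-1}$. To finish the plan, the Planner must either guess the remaining subgoals or keep asking until the rare answer reappears. Guessing costs reward, and asking costs computation. This leads to four questions. **(a)** What is the smallest regret achievable with $m$ calls per step? **(b)** Must the Planner ever try a subgoal that the LLM did not propose? **(c)** How many calls are needed on average? **(d)** Does searching for rare answers magnify the errors of a pretrained LLM?

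For Question (a), we prove a lower bound against all Planners (Theorem 4.1) and match it, for every $m$, with one simple algorithm (Theorem 4.4). The upper bound holds for every finite family of partially observable environments, every prior and every task sequence. For fixed horizon and subgoal set, and $|\mathcal Z|=\mathrm{poly}(T)$ environments, the minimax Bayesian regret is as follows, up to logarithms.

| Calls per step | Any subgoal may be executed | Only returned subgoals may be executed |
|---|---|---|
| one | $T^{\frac{2H-3}{3H-4}}$ | $T^{1-\frac1H}$ |
| at most $m\le\sqrt T$ | $\sqrt T\,(\sqrt T/m)^{\frac{H-2}{3H-4}}$ | $\sqrt T\,(\sqrt T/m)^{\frac{H-2}{H}}$ |
| two on average | $\sqrt T$ | $\sqrt T$ |

The two columns answer Question (b). Exploration outside the LLM's answers helps polynomially when calls are scarce. It becomes unnecessary once bursts of $\sqrt T$ calls are allowed.

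For Question (c), our algorithm makes fewer than two calls per step in expectation, whatever the cap. In contrast, every Planner whose number of calls has a bounded $p$-th moment, for some $p>1$, suffers regret $T^{1/2+c}$ with $c>0$ (Corollary 4.2).

For Question (d), the pretraining error enters the regret linearly, with a coefficient that does not depend on the cap (Theorem 5.1).

## 2 Preliminaries and Related Works

**In-Context Decision Making.** The Bayesian account of in-context learning goes back to Xie et al. (2021). Lee et al. (2023) show that a transformer trained on optimal actions implements posterior sampling. For multi-step problems they modify pretraining so that the model also conditions on earlier expert actions. In BAIL, earlier subgoals carry no such information, and the resulting policy is an instance of the Bayesian control rule of Ortega and Braun (2010). Lin et al. (2023) analyze supervised pretraining for in-context reinforcement learning, and Liu et al. (2023) use the LLM as a model for planning. Our model is that of He et al. (2024), whose Theorem 4.6 is the closest earlier guarantee. It bounds frequentist regret, and it becomes vacuous when $\eta\le1/T$.

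**Posterior Sampling.** Holding one sampled environment fixed for a whole episode gives $\sqrt T$ Bayesian regret (Osband et al., 2013), with the minimax leading rate in tabular problems (Goo and Hong, 2026). Arumugam and Griffiths (2025) implement this by having an LLM write out a hypothesis. A BAIL call reveals only one subgoal of its hypothesis, so these methods do not apply. It is well known that resampling at every step can destroy deep exploration (Russo et al., 2018). We quantify the number of calls needed to restore it. Our upper bound uses the information-ratio method of Russo and Van Roy (2016), with information measured about the environment as in Neu et al. (2022). See also the decoupling argument of Zhang (2022).

**Inference-Time Computation.** Foster et al. (2025) use calls to a sampling oracle as a measure of the cost of exploration. They treat a fixed base policy and linear softmax models, whereas our oracle learns in context. Valdettaro et al. (2026) prove regret upper bounds for bandits in terms of the number of imagined rewards per round. Gurjar et al. (2026) study exploration with deduplicated candidate actions empirically. Spreading effort evenly across scales is the principle behind the restart schedule of Luby et al. (1993), and Dabney et al. (2021) explore by repeating an action for a heavy-tailed duration. To our knowledge, no tradeoff between regret and calls was previously known for BAIL.

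## 3 Theoretical Framework for Planning with Repeated Calls

### 3.1 Planner-Actor-Reporter System

**High-level POMDP.** An *instance* has finite sets of states, observations, subgoals $\mathcal G$, tasks, and latent variables $\mathcal Z$. The latent variable has prior $\mathcal P_{\mathcal Z}$ and is fixed across episodes. It determines a kernel $\mathbb P_{z,h}(s'\mid s,g)$, which summarizes the physical world and the Actor. The initial distribution and the Reporter $\mathbb O(o\mid s)$ do not depend on $z$. Rewards $r_h(o_h,\omega)$ lie in $[0,1]$, and the tasks $\omega^1,\dots,\omega^T$ are an arbitrary fixed sequence. Every kernel arises from a one-step low-level MDP in which the Actor plays the subgoal as its action, so we work only at the high level.

Let $K=|\mathcal G|\ge2$, and let $L=H-1\ge2$ be the number of decisions in an episode. For a trajectory $\tau_h=(o_1,g_1,\dots,o_h)$, write

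$$\mathbb P_z(\tau_h)=\mathbb P(o_1)\prod_{j<h}\mathbb P_z(o_{j+1}\mid\tau_j,g_j).$$

We suppress the task when it is clear. Let $V_z^\pi(\tau_h)\in[0,L]$ be the expected reward of policy $\pi$ at steps $h+1,\dots,H$, and let $V_z^*,Q_z^*$ be the optimal value functions. The pretraining labels are optimal subgoals. That is, at every trajectory $\tau$, the expert $\pi_z^*(\cdot\mid\tau)$ is supported on the maximizers of $Q_z^*(\tau,\cdot)$.

**The LLM.** At step $h$ of episode $t$, the prompt is $\mathtt{pt}_h^t=(\mathcal H_t,\omega^t,\tau_h^t)$, where $\mathcal H_t=(\omega^i,\tau_H^i)_{i<t}$.

**Definition 3.1 (Perfect Setting).** Each call with prompt $\mathtt{pt}_h^t$ returns an independent sample from

$$\pi^t_{\mathtt{LLM}}(\cdot\mid\tau_h^t)=\sum_z\pi_z^*(\cdot\mid\tau_h^t,\omega^t)\,\mathbb P(z\mid\mathtt{pt}_h^t),\qquad \mathbb P(z\mid\mathtt{pt}_h^t)\propto\mathcal P_{\mathcal Z}(z)\,\mathbb P_z(\tau_h^t)\prod_{i<t}\mathbb P_z(\tau_H^i).\tag{3.1}$$

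This is the BAIL policy. Proposition 4.2 of He et al. (2024) derives it for a perfectly pretrained LLM whose context holds $T$ episodes. We take (3.1) as the definition.

**Definition 3.2 (Planner).** At each step, a Planner makes $B_{t,h}\ge0$ calls with the prompt $\mathtt{pt}_h^t$, stopping adaptively, and then selects a subgoal. It may randomize and use everything it has seen. It knows $T$, $H$, the finite sets, the prior weights and the rewards, but it is not given the kernels or the experts. It has *cap* $m$ if $B_{t,h}\le m$ always. It is *faithful* if it always selects one of the subgoals returned at that step.

### 3.2 Performance Metric

Let $\mathrm{Reg}_z(T)\ge0$ be the expected total reward of the expert minus that of the Planner, over $T$ episodes in environment $z$. We study the Bayesian regret $\mathrm{BReg}(T)=\sum_z\mathcal P_{\mathcal Z}(z)\mathrm{Reg}_z(T)$. It is related to the frequentist regret by

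$$\mathcal P_{\mathcal Z}(z)\,\mathrm{Reg}_z(T)\le\mathrm{BReg}(T)\le\max_{z'}\mathrm{Reg}_{z'}(T).\tag{3.2}$$

Our rates are expressed through

$$\mathsf R_\alpha(T,d,m)=\sqrt{dT}\cdot\max\Big\{1,\frac{\sqrt{T/d}}{m}\Big\}^{\alpha},\qquad \alpha_{\rm any}=\frac{L-1}{3L-1},\qquad\alpha_{\rm faith}=\frac{L-1}{L+1}.$$

The parameter $d$ measures the size of the latent space. All logarithms are natural.

## 4 LLM Planning via Repeated Calls

We first show what no Planner can achieve under a cap (§4.1). We then give an algorithm that meets this limit (§4.2).

### 4.1 Limits of Planning with Few Calls

**Theorem 4.1 (Regret Lower Bound).** There are absolute constants $c,n_0>0$ with the following property. Let $H\ge3$, $K\ge3$, $d\ge1$, $m\ge1$ and $T\ge n_0d$ be integers, and consider the perfect setting.

(i) For every Planner with cap $m$, some instance has $\mathrm{BReg}(T)\ge c\,\mathsf R_{\alpha_{\rm any}}(T,d,m)$. This remains true if, on each instance, the Planner may exceed the cap at up to $\sqrt{T/d}/40$ steps in expectation.

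(ii) For every faithful Planner with cap $m$, some instance has $\mathrm{BReg}(T)\ge c\,\mathsf R_{\alpha_{\rm faith}}(T,d,m)$.

The instances are fully observed, with a single task and a uniform prior on at most $T^d$ environments.

*Proof.* See §A.1. ∎

Here is an informal account of the exponent for $d=1$. Each episode presents a new corridor from one of $M$ classes. The LLM recognizes the class and knows the way through, while the Planner does not. One unknown class beats a safe option by $\Delta$. Ignoring that class costs $T\Delta/M$, and finding it takes about $M/\Delta^2$ completed corridors.

The Planner has two ways to complete a corridor. It can guess the way, at constant cost. Or it can pay about $\Delta$ to enter and hope that the LLM reveals each later step, which happens with probability about $(m/M)^{L-1}$. The two prices agree when $\Delta=(m/M)^{L-1}$. Combining this with $T\Delta/M=M/\Delta^2$ gives $\alpha_{\rm any}$.

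Because part (i) tolerates occasional violations of the cap, it also constrains Planners that have no cap.

**Corollary 4.2 (Necessity of Heavy Tails).** Fix $H\ge3$, $K\ge3$, $p>1$ and $\beta\ge1$. Suppose that a Planner satisfies $\mathbb E[B_{t,h}^p]\le\beta$ for all $(t,h)$ on every instance. If $T\ge n_0$, then some instance with $|\mathcal Z|\le T$ has

$$\mathrm{BReg}(T)\ge c'\,T^{\frac12+\frac{\alpha_{\rm any}}2\left(1-\frac1p\right)},$$

where $c'>0$ depends only on $H$ and $\beta$.

*Proof.* See §A.2. ∎

### 4.2 Planning with a Heavy-Tailed Number of Calls

Let $\ell=1+\log m$. Define a random integer $B\in\{1,\dots,m\}$ by

$$\mathbb P(B\ge i)=\frac1{i\ell},\qquad 2\le i\le m.\tag{4.1}$$

Then $\mathbb E B\le1+(\log m)/\ell<2$.

> **Algorithm 1. Planner with Repeated Calls**
>
> **Input:** cap $m$ and exploration probability $\epsilon\in[0,1/2]$.
>
> In each episode $t=1,\dots,T$:
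>
> 1. With probability $\epsilon$, select every subgoal of the episode uniformly from $\mathcal G$.
> 2. Otherwise, draw $B$ from (4.1), once for the whole episode. At each step $h$, call the LLM $B$ times with prompt $\mathtt{pt}_h^t$, and select uniformly among the *distinct* subgoals returned.
> 3. Append $(\omega^t,\tau_H^t)$ to the history.

With a single call, the probability of a plan is the product of the LLM's probabilities along it. Sharing $B$ across the episode makes this probability comparable to their *minimum*, as long as the minimum is at least $1/m$.

To state this, fix an episode and let $\hat\pi(\cdot\mid\tau)$ be the law of one call, which need not satisfy (3.1). For a path $x=(\tau_h,g_h)$ with $h\le L$, define its *bottleneck*

$$b(x)=\min_{j\le h}\hat\pi(g_j\mid\tau_j).$$

Let $s(x)$ be the probability that Line 2 issues $g_1,\dots,g_h$ when fed $o_1,\dots,o_h$. The corresponding probability for the whole algorithm is $\sigma(x)=\epsilon K^{-h}+(1-\epsilon)s(x)$.

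**Lemma 4.3 (Bottleneck Bounds).** With $\varphi(u)=\epsilon+u\min\{1,mu\}^{L-1}$, every path satisfies

$$s(x)\le2b(x),\qquad\sigma(x)\ge\frac{\varphi(b(x))}{4\ell(2K)^L}.$$

*Proof.* See §B.1. ∎

The first inequality limits what is spent on unlikely plans. The second guarantees that they are tested. These are the only properties of the selection rule that our analysis uses.

**Theorem 4.4 (Regret Upper Bound).** Consider any instance in the perfect setting, and let $d\in(0,T]$ be at least the entropy of $\mathcal P_{\mathcal Z}$. Algorithm 1 has cap $m$, makes fewer than two calls per step in expectation, and satisfies

$$\mathrm{BReg}(T)\le31\,L^3(2K)^L\,(1+\log m)\cdot\mathsf R_\alpha(T,d,m)$$

in each of the following cases:

(i) $\alpha=\alpha_{\rm any}$ and $\epsilon=\mathsf R_\alpha(T,d,m)/(2T)$;

(ii) $\alpha=\alpha_{\rm faith}$ and $\epsilon=0$, in which case the Planner is faithful.

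*Proof.* See §B.2. ∎

A prior on at most $T^d$ environments has entropy at most $d\log T$. Hence, for fixed $H$ and $K\ge3$, Theorems 4.1 and 4.4 match in $T$, $d$ and $m$ up to logarithms.

For $m=1$, case (i) is the $\epsilon$-greedy Planner of He et al. (2024), with uniform exploration and $\epsilon=\frac12(d/T)^{L/(3L-1)}$. With this tuning, their algorithm is therefore rate-optimal among all one-call Planners. Its exponent in $T$ is $3/5$ at $H=3$ and increases to $2/3$ as $H$ grows.

For $m=\lceil\sqrt T\rceil$, case (ii) gives regret $\tilde{\mathcal O}(\sqrt{T(1+\log|\mathcal Z|)})$ with $T$ as the only input. It needs no exploration policy and no separation. By (3.2), each environment then has frequentist regret $\tilde{\mathcal O}(\sqrt T/\mathcal P_{\mathcal Z}(z))$. The linear-regret example in Proposition 4.3 of He et al. (2024) concerns an environment of prior mass $1/T$, for which this bound is vacuous.

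**Remark 4.5.** A prefactor exponential in $H$ is unavoidable even with unlimited calls, by a combination lock in the style of Krishnamurthy et al. (2016). Take two subgoals and two equally likely environments. The first pays one only for a subgoal sequence $a\in\{1,2\}^L$, and the second only for its complement $\bar a$. At step $h$ their experts always answer $a_h$ and $\bar a_h$, respectively. Until the Planner plays $a$ or $\bar a$, all answers are fair coins and all rewards are zero. For uniform $a$ and $T=2^{L-2}$, it plays neither with probability at least $1-2T/2^L=1/2$. So some $a$ gives $\mathrm{BReg}(T)\ge T/2=2^{L/2-2}\sqrt T$.

## 5 Performance under Practical Setting

Now suppose that calls are answered by a pretrained model $\hat\pi^t_{\mathtt{LLM}}=\mathtt{LLM}_{\hat\theta}(\cdot\mid\mathtt{pt}_h^t)$. This may be any fixed map from prompts to distributions on $\mathcal G$. The Reporter remains exact. Define

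$$\delta_t=\sum_{h=1}^L\mathbb E\Big[D_{\rm TV}\big(\hat\pi^t_{\mathtt{LLM}}(\cdot\mid\tau_h),\pi^t_{\mathtt{LLM}}(\cdot\mid\tau_h)\big)\,\Big|\,\mathcal H_t\Big].\tag{5.1}$$

Here $\mathcal H_t$ is the history of the deployed Planner, $z$ follows the posterior given $\mathcal H_t$, and $\tau_h$ is generated in environment $z$ by uniformly random subgoals.

**Theorem 5.1 (Regret with a Pretrained LLM).** With the parameters of either case of Theorem 4.4, Algorithm 1 run with $\mathtt{LLM}_{\hat\theta}$ satisfies

$$\mathrm{BReg}(T)\le31\,L^3(2K)^L(1+\log m)\cdot\mathsf R_\alpha(T,d,m)+10\,L^3K^L\sum_{t=1}^T\mathbb E\delta_t.$$

*Proof.* See §B.2. ∎

During a burst of $m$ calls, an erroneous answer of probability $1/m$ is selected with probability of order at least $1/K$. Such bursts are rare enough that the coefficient of the error does not involve $m$.

The error term can be related to pretraining by a change of measure. Suppose that the law of the prompts in (5.1), averaged over $(t,h)$, has density at most $\lambda_S$ with respect to the pretraining prompts. Then $\sum_t\mathbb E\delta_t\le\lambda_SLT\Delta_{\mathtt{LLM}}$, where $\Delta_{\mathtt{LLM}}$ is the mean total variation error on the pretraining distribution.

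## 6 Conclusion

We determined, up to logarithms, how the minimax Bayesian regret of a PAR system depends on the number of LLM calls per step. A cap below $\sqrt T$ has a polynomial price, which outside exploration reduces but does not remove. An average of two calls removes it, provided that the calls are heavy-tailed.

Three questions remain. We have not determined the base of the exponential dependence on $H$. Our upper bounds assume an exact Reporter. Our lower bounds concern the prompts of the PAR protocol, and they do not cover Planners that edit or invent the history.

## References

Arumugam, D. and Griffiths, T. L. (2025). Toward efficient exploration by large language model agents. arXiv:2504.20997.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).

Dabney, W., Ostrovski, G., and Barreto, A. (2021). Temporally-extended $\epsilon$-greedy exploration. *ICLR*.

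Foster, D. J., Mhammedi, Z., and Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. arXiv:2503.07453.

Goo, T. and Hong, K. (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

Gurjar, P., Ishmam, M. F., and Marino, K. (2026). DORA Explorer: Improving the exploration ability of LLMs without training. arXiv:2604.17244.

He, J., Chen, S., Zhang, F., and Yang, Z. (2024). From words to actions: Unveiling the theoretical underpinnings of LLM-driven autonomous systems. arXiv:2405.19883.

Krishnamurthy, A., Agarwal, A., and Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS*.

Lee, J. N., Xie, A., Pacchiano, A., Chandak, Y., Finn, C., Nachum, O., and Brunskill, E. (2023). Supervised pretraining can learn in-context reinforcement learning. arXiv:2306.14892.

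Lin, L., Bai, Y., and Mei, S. (2023). Transformers as decision makers: Provable in-context reinforcement learning via supervised pretraining. arXiv:2310.08566.

Liu, Z., Hu, H., Zhang, S., Guo, H., Ke, S., Liu, B., and Wang, Z. (2023). Reason for future, act for now: A principled framework for autonomous LLM agents with provable sample efficiency. arXiv:2309.17382.

Luby, M., Sinclair, A., and Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47(4).

Neu, G., Olkhovskaya, J., Papini, M., and Schwartz, L. (2022). Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. *NeurIPS*.

Ortega, P. A. and Braun, D. A. (2010). A minimum relative entropy principle for learning and acting. *Journal of Artificial Intelligence Research*, 38.

Osband, I., Russo, D., and Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.

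Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17.

Russo, D., Van Roy, B., Kazerouni, A., Osband, I., and Wen, Z. (2018). A tutorial on Thompson sampling. *Foundations and Trends in Machine Learning*, 11(1).

Valdettaro, F., Jayasekera, I. S., Zhang, K. W., Faisal, A. A., and Li, Y. (2026). Implicit Thompson sampling via imagined rewards. arXiv:2612.44909.

Xie, S. M., Raghunathan, A., Liang, P., and Ma, T. (2021). An explanation of in-context learning as implicit Bayesian inference. arXiv:2111.02080.

Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4(2).

---

# Appendix

**Notations.** Throughout, $[k]=\{1,\dots,k\}$, $n=T/d$ and $\rho=\max\{1,\sqrt n/m\}$. Thus $1\le\rho\le\sqrt n$ and $\mathsf R_\alpha=d\sqrt n\,\rho^\alpha$.

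## A Proofs for Section 4.1: Lower Bounds

### A.1 Proof of Theorem 4.1

The construction places the classical bandit problem with one slightly better arm (Auer et al., 2002) behind locks that only the LLM knows how to open.

**Lemma A.1.** Let $N\ge1$ be an integer and $M$ a positive multiple of $20$, with $n\ge16N^2M$. Put $\theta=\min\{1,5m/M\}^{L-1}$. Consider a Planner for which, on every instance, the expected number of steps with more than $m$ calls is at most $N^2M/800$. Let $\kappa=0$ if it is faithful and $\kappa=1$ otherwise. Then some fully observed single-task instance, with a uniform prior on $M^d$ environments, has

$$\mathrm{BReg}(T)\ge\frac d{17600}\min\Big\{\frac n{NM},\ \frac{N^2M}{\kappa+N\theta}\Big\}.$$

*Proof of Lemma A.1.*

**Step 1. Construct a Random Instance.**

Let $\Delta=1/(8N)$, and let $z=(z_1,\dots,z_d)$ be uniform on $[M]^d$. The subgoals are $0,1,2$. If $K>3$, the remaining subgoals act like $0$ and no expert uses them.

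There are $T^2$ corridors. Corridor $\xi$ has a group $i_\xi\in[d]$, a class $j_\xi\in[M]$ and a key $a_\xi\in\{1,2\}^L$. These are parameters of the instance, and we draw all of them independently and uniformly. Call $\xi$ *lucky* if $z_{i_\xi}=j_\xi$.

The states are the pairs $(\xi,h)$ with $h\in[L]$, together with five absorbing states. An episode starts at $(\xi,1)$ with $\xi$ uniform. At $(\xi,h)$:

- Subgoal $0$ leads to `safe` if $h=1$ and to `quit` if $h>1$.
- Subgoal $3-a_{\xi,h}$ leads to `fall`.
- Subgoal $a_{\xi,h}$ leads to $(\xi,h+1)$ if $h<L$. If $h=L$, it *completes* the corridor. The next state is then `win` with probability $\frac12+\Delta$ if $\xi$ is lucky and $\frac12-\Delta$ if not. Otherwise it is `lose`.

Reward is paid only at step $H$. It equals $1$ at `win`, $\frac12$ at `safe`, $\frac12-\frac\Delta2$ at `quit`, and $0$ elsewhere. At every $(\xi,h)$, the optimal subgoal is therefore $a_{\xi,h}$ if $\xi$ is lucky and $0$ otherwise. At absorbing states the experts answer $0$.

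Say that the Planner *enters* if it reaches $(\xi,2)$. Define the *loss* of an episode as the optimal value of its corridor minus the conditional mean reward given $z$ and the selected subgoals. Losses are nonnegative, and their expected sum is the Bayesian regret averaged over instances. The loss is

$$\begin{cases}\ge\Delta&\text{if a lucky corridor is not completed},\\ \ge\Delta/2&\text{if an unlucky corridor is entered},\\ \ge1/2&\text{if the Planner falls}.\end{cases}\tag{A.1}$$

The $T$ corridors presented are distinct with probability at least $1/2$. We condition on this event from now on. Let $R_i$ be the resulting expected total loss in episodes of group $i$. Some instance has $\mathrm{BReg}(T)\ge\frac12\sum_iR_i$, so it suffices to show that, for each $i$,

$$R_i\ge\min\Big\{\frac n{128NM},\ \frac{N^2M}{8800(\kappa+N\theta)}\Big\}.\tag{A.2}$$

Fix $i$. All classes below belong to this group.

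**Step 2. Control the Posterior.**

Let $\mathcal F_t$ be generated by the sequence of corridor names, together with the groups, classes, keys, answers, Planner randomness and trajectories of the episodes before $t$. By (3.1), an answer depends only on the parameters of corridors appearing in the prompt. Since the corridors are distinct, the group, class and key in episode $t$ are uniform and independent of $(z,\mathcal F_t)$. Moreover, everything in episode $t$ before its final transition is independent of $z$ given $\mathcal F_t$.

Let $Y_t(j)$ be the number of `win` outcomes minus the number of `lose` outcomes in class $j$ before episode $t$. Bayes' rule gives

$$w_t(j):=\mathbb P(z_i=j\mid\mathcal F_t)=\frac{\Lambda^{Y_t(j)}}{\sum_{j'}\Lambda^{Y_t(j')}},\qquad\Lambda=\frac{1+2\Delta}{1-2\Delta}=\frac{4N+1}{4N-1}.$$

This is also the posterior in (3.1). Thus, in a corridor of class $j$, each call at $(\xi,h)$ returns $a_{\xi,h}$ with probability $w_t(j)$ and $0$ otherwise. Note that $\Lambda^N\le e^{2N/(4N-1)}\le e^{2/3}<2$.

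A class *retires* at the end of the first episode after which $|Y(j)|=N$ or the class has been completed $N^2$ times. Until then it is *live*. An episode is *early* if fewer than $M/20$ classes retired before it.

At most one class retires in each episode. So at both the start and the end of an early episode, at least $19M/20$ classes satisfy $\Lambda^{Y(j)}\ge1/2$. If episode $t$ is early and $j$ is live at its start, it follows that

$$\max\{w_t(j),w_{t+1}(j)\}\le\frac2{19M/40}\le\frac5M\le\frac14.\tag{A.3}$$

At most $M/20$ classes retire in early episodes. Hence

$$\mathbb P(z_i\text{ retires in an early episode})=\sum_{t,j}\mathbb E\big[\mathbf 1\{t\text{ is early},\ j\text{ retires in }t\}\,w_{t+1}(j)\big]\le\frac14.\tag{A.4}$$

Let $\mathcal A$ be the event that at least $M/20$ classes retire within the $T$ episodes.

**Step 3. Bound the Loss when $\mathbb P(\mathcal A)\le1/4$.**

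Outside $\mathcal A$ every episode is early. By (A.4), with probability at least $1/2$ the class $z_i$ never retires, and so it is completed fewer than $N^2$ times.

The number of episodes of this class is binomial with mean $v=n/M\ge16N^2$. By Chebyshev's inequality, it is below $v/2$ with probability at most $4/v\le1/4$. Thus, with probability at least $1/4$, at least $v/2-N^2\ge v/4$ lucky corridors of group $i$ are not completed. By (A.1), $R_i\ge\Delta v/16=n/(128NM)$.

**Step 4. Bound the Loss when $\mathbb P(\mathcal A)>1/4$.**

Call an episode *eligible* if it is early, belongs to group $i$, and its class is live at its start. Let $C$ be the number of completions in eligible episodes.

We first show that $\mathbb EC$ is large. Let $\tilde C(j)$ be the number of eligible completions of class $j$, and let $\tilde Y(j)$ be their `win` count minus their `lose` count. Consider the potential

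$$\Phi=\sum_j\big(\tilde Y(j)^2+\tilde C(j)\big).$$

Just before an eligible completion of class $j$, we have $\tilde Y(j)=Y(j)$, so $|\tilde Y(j)|<N$. The completion changes $\tilde Y(j)$ by a random sign whose conditional mean is at most $2\Delta$ in absolute value. It therefore increases $\Phi$ by at most $2+4N\Delta=5/2$ in conditional expectation. On $\mathcal A$, the final value of $\Phi$ is at least $N^2M/20$. Hence

$$\mathbb EC\ge\frac25\cdot\frac14\cdot\frac{N^2M}{20}=\frac{N^2M}{200}.\tag{A.5}$$

We next charge the completions to the loss. View the answers at each step as an i.i.d. sequence, of which the Planner reads an initial segment. A *guess* is a corridor step at which the Planner selects $1$ or $2$ without having read a nonzero answer at that step. Every eligible completion is of at least one of the following three types.

*It contains a guess.* The digit $a_{\xi,h}$ plays no role before step $h$, and the probability of reading only zeros does not depend on it. So a guess leads to `fall` with conditional probability $1/2$. By (A.1), the expected number of guesses in group $i$ is at most $4R_i$. A faithful Planner never guesses, so this type contributes at most $4\kappa R_i$ to $\mathbb EC$.

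*It contains a step with more than $m$ calls.* We have conditioned on an event of probability at least $1/2$, so this type contributes at most $N^2M/400$.

*The Planner enters, and at each of the steps $2,\dots,L$ one of the first $m$ answers is nonzero.* By (A.3), an entry in an eligible episode continues in this way with conditional probability at most $\theta$. By (A.3) and the conditional independence in Step 2, the entered corridor is unlucky with conditional probability at least $3/4$. By (A.1), the expected number of eligible entries is then at most $R_i/(\frac34\cdot\frac\Delta2)=\frac{64}3NR_i$. This type contributes at most $\frac{64}3N\theta R_i$.

Altogether, $\mathbb EC\le22(\kappa+N\theta)R_i+N^2M/400$. With (A.5), this gives the second bound in (A.2). ∎

*Proof of Theorem 4.1.* In both parts we take $M=20\lceil M_0\rceil$ for some $M_0\in[1,\sqrt n]$, so that $20M_0\le M\le40M_0$. Recall that $m=\sqrt n/\rho$ whenever $\rho>1$.

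For part (i), let $\alpha=\alpha_{\rm any}<1/3$, $N=\lceil\rho^{2\alpha}\rceil\le2\rho^{2\alpha}$ and $M_0=\sqrt n\rho^{-3\alpha}$. If $\rho>1$, then $5m/M\le\rho^{3\alpha-1}$. Since $(1-3\alpha)(L-1)=2\alpha$, we get $\theta\le\rho^{-2\alpha}$, which also holds when $\rho=1$. Therefore

$$\kappa+N\theta\le3,\qquad\frac n{NM}\ge\frac{\sqrt n\rho^\alpha}{80},\qquad20\sqrt n\rho^\alpha\le N^2M\le160\sqrt n\rho^\alpha.$$

In particular $N^2M/800\ge\sqrt n/40$, which covers the permitted violations of the cap.

For part (ii), let $\alpha=\alpha_{\rm faith}$, $N=1$ and $M_0=\sqrt n\rho^{-\alpha}$. Since $(1-\alpha)(L-1)=2\alpha$, we again get $\theta\le\rho^{-2\alpha}$. Thus $n/M\ge\sqrt n\rho^\alpha/40$ and $M/\theta\ge\sqrt n\rho^\alpha$.

In both parts, $16N^2M\le2560\,n^{2/3}\le n$ and $M\le T$ once $n\ge n_0:=2560^3$. Lemma A.1 then gives $\mathrm{BReg}(T)\ge c\,d\sqrt n\rho^\alpha$ with $c=1/(80\cdot17600)$. ∎

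### A.2 Proof of Corollary 4.2

Take $d=1$ and $m=\lceil(40L\beta\sqrt T)^{1/p}\rceil\le80L\beta\,T^{1/(2p)}$. By Markov's inequality, the expected number of steps with more than $m$ calls is at most $LT\beta/m^p\le\sqrt T/40$. Theorem 4.1(i) gives $\mathrm{BReg}(T)\ge c\sqrt T(\sqrt T/m)^{\alpha_{\rm any}}$ on some instance, and the claim follows. ∎

## B Proofs for Sections 4.2 and 5: Upper Bounds

### B.1 Proof of Lemma 4.3

Given $B=i$, a subgoal of probability $u$ appears among the answers with probability $1-(1-u)^i$. This lies between $\frac12\min\{1,iu\}$ and $iu$. If the subgoal appears, it is selected with probability at least $1/K$. Its selection probability thus lies between $\min\{1,iu\}/(2K)$ and $iu$.

The quantity $s(x)$ is the expectation over $B$ of the product of these selection probabilities along $x$. Keeping only the factor at the bottleneck gives $s(x)\le b(x)\,\mathbb EB\le2b(x)$.

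For the lower bound, suppose that $b=b(x)>0$, and let $i=\min\{m,\lceil1/b\rceil\}$. Since $\mathbb P(B\ge i)\ge1/(i\ell)$,

$$s(x)\ge\frac{\min\{1,ib\}^L}{i\ell(2K)^L}.$$

If $b\ge1/m$, then $1/b\le i\le2/b$. If $b<1/m$, then $i=m$. In both cases

$$s(x)\ge\frac{b\min\{1,mb\}^{L-1}}{2\ell(2K)^L},$$

and this also holds for $b=0$. The bound on $\sigma$ follows from $1-\epsilon\ge1/2$. ∎

### B.2 Proof of Theorems 4.4 and 5.1

Theorem 4.4 is the case $\delta_t=0$ of Theorem 5.1, so we prove the latter.

**Notations.** In Steps 1–4 we fix an episode $t$ and condition on $\mathcal H_t$. Write $\pi=\pi^t_{\mathtt{LLM}}$, $\hat\pi=\hat\pi^t_{\mathtt{LLM}}$ and $\delta=\delta_t$. The Planner's selection probabilities do not depend on $z$, so the conditional law of $z$ is $w(z)\propto\mathcal P_{\mathcal Z}(z)\prod_{i<t}\mathbb P_z(\tau_H^i)$. Put

$$\nu(z,\tau)=w(z)\mathbb P_z(\tau),\qquad\bar{\mathbb P}(\tau)=\sum_z\nu(z,\tau),\qquad w_\tau(z)=\frac{\nu(z,\tau)}{\bar{\mathbb P}(\tau)}.$$

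Let $\mathcal X_h$ be the set of paths $x=(\tau_h,g_h)$ with $\bar{\mathbb P}(\tau_h)>0$. The pair $(z,x)$ occurs with probability $\nu(z,\tau_h)\sigma(x)$. Under uniformly random subgoals, $\tau_h$ has law $K^{1-h}\bar{\mathbb P}$. Therefore

$$\sum_{x\in\mathcal X_h}\bar{\mathbb P}(\tau_h)=K^h,\qquad\sum_{h=1}^L\sum_{x\in\mathcal X_h}\bar{\mathbb P}(\tau_h)\,|\hat\pi-\pi|(g_h\mid\tau_h)\le2K^{L-1}\delta\le K^L\delta.\tag{B.1}$$

For $x\in\mathcal X_h$, let $\bar{\mathbb P}(\cdot\mid x)=\sum_zw_{\tau_h}(z)\mathbb P_z(\cdot\mid x)$ be the predictive law of the next observation. Define

$$D_z(x)=D_{\rm TV}\big(\mathbb P_z(\cdot\mid x),\bar{\mathbb P}(\cdot\mid x)\big),\qquad I_t=\sum_{h=1}^L\sum_{x\in\mathcal X_h}\sum_z\nu(z,\tau_h)\,\sigma(x)\,D_z(x)^2.$$

Within the episode we may assume that the experts are deterministic. Indeed, split each $z$ into copies indexed by a table of subgoals, whose entries are drawn independently from $\pi_z^*(\cdot\mid\tau)$. Each table is an optimal policy for $z$. The splitting changes none of $\pi$, $\bar{\mathbb P}$, $\delta$, $I_t$ or the regret. We write $\pi_z^*(\tau)$ for the expert's subgoal.

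**Step 1. Reduce the Regret to Pairs of Environments.**

Let $A_z(\tau,g)=V_z^*(\tau)-Q_z^*(\tau,g)\in[0,L]$ and $\bar A(\tau,g)=\sum_zw_\tau(z)A_z(\tau,g)$. By telescoping, the conditional regret $\mathrm{reg}_t$ of the episode is the expected sum of the $A_z(\tau_h,g_h)$. Exploration episodes contribute at most $L\epsilon$, so

$$\mathrm{reg}_t\le L\epsilon+\sum_{h=1}^L\sum_{x\in\mathcal X_h}\bar{\mathbb P}(\tau_h)\,s(x)\,\bar A(x).$$

Put $b'(x)=\min\{b(x),\pi(g_h\mid\tau_h)\}$. Since $b(x)\le\hat\pi(g_h\mid\tau_h)$, we have $b(x)\le b'(x)+|\hat\pi-\pi|(g_h\mid\tau_h)$. Lemma 4.3 and (B.1) give

$$\mathrm{reg}_t\le L\epsilon+2LK^L\delta+2\sum_{h=1}^L\sum_{x\in\mathcal X_h}\bar{\mathbb P}(\tau_h)\,b'(x)\,\bar A(x).\tag{B.2}$$

We now divide the weight $b'(\tau,g)$ among the environments that recommend $g$. For $w_\tau(z)>0$, set

$$c_\tau(z)=\frac{b'(\tau,\pi_z^*(\tau))}{\pi(\pi_z^*(\tau)\mid\tau)}\in[0,1],$$

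and set $c_\tau(z)=0$ otherwise. Write $b(\tau_h)=\min_{j<h}\hat\pi(g_j\mid\tau_j)$, with $b(\tau_1)=1$. By (3.1),

$$\sum_{z:\,\pi_z^*(\tau)=g}w_\tau(z)c_\tau(z)=b'(\tau,g),\qquad\sum_zw_\tau(z)c_\tau(z)\le K\,b(\tau).\tag{B.3}$$

Define $e_\tau(z,z')=V_z^{\pi_z^*}(\tau)-V_{z'}^{\pi_z^*}(\tau)$. Then

$$A_z(\tau,\pi_{z'}^*(\tau))\le V_z^{\pi_z^*}(\tau)-V_z^{\pi_{z'}^*}(\tau)\le e_\tau(z,z')+e_\tau(z',z).$$

The second inequality adds $V_{z'}^{\pi_{z'}^*}(\tau)-V_{z'}^{\pi_z^*}(\tau)$, which is nonnegative by optimality. Using (B.3), and exchanging $z$ and $z'$ in the second term, we obtain

$$\sum_gb'(\tau,g)\bar A(\tau,g)\le\sum_{z,z'}w_\tau(z)w_\tau(z')\big(c_\tau(z)+c_\tau(z')\big)\,e_\tau(z,z').\tag{B.4}$$

**Step 2. Couple the Two Environments.**

Starting from $\tau_h$, run $\pi_z^*$ in both $z$ and $z'$. Couple the next observations maximally for as long as the runs agree. For $k\ge h$, both runs reach an extension $x\in\mathcal X_k$ of $\tau_h$ with probability

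$$q^h_{z,z'}(x)=\prod_{j=h}^k\mathbf 1\{g_j=\pi_z^*(\tau_j)\}\prod_{j=h}^{k-1}\min\big\{\mathbb P_z(o_{j+1}\mid\tau_j,g_j),\,\mathbb P_{z'}(o_{j+1}\mid\tau_j,g_j)\big\}.$$

They separate immediately after $x$ with conditional probability

$$D_{z,z'}(x):=D_{\rm TV}\big(\mathbb P_z(\cdot\mid x),\mathbb P_{z'}(\cdot\mid x)\big)\le\min\{1,\,D_z(x)+D_{z'}(x)\}.$$

Runs that never separate earn the same reward. So $e_{\tau_h}(z,z')$ is at most $L$ times the probability of separation.

Define a measure on triples $(z,z',x)$ with $x\in\mathcal X_k$ by

$$\lambda_{h,k}(z,z',x)=\bar{\mathbb P}(\tau_h)\,w_{\tau_h}(z)\,w_{\tau_h}(z')\big(c_{\tau_h}(z)+c_{\tau_h}(z')\big)\,q^h_{z,z'}(x).$$

Then (B.2) and (B.4) yield

$$\mathrm{reg}_t\le L\epsilon+2LK^L\delta+2L\sum_{1\le h\le k\le L}\int D_{z,z'}(x)\,\mathrm d\lambda_{h,k}.\tag{B.5}$$

**Step 3. Show that Small Bottlenecks Carry Little Mass.**

Bound $c_{\tau_h}(z)+c_{\tau_h}(z')$ by $2$. Bounding the minima in $q^h_{z,z'}$ by their first entries, or by their second entries, gives respectively

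$$\sum_{z'}\lambda_{h,k}(z,z',x)\le2\nu(z,\tau_k)\mathbf 1\{g_k=\pi_z^*(\tau_k)\},\qquad\sum_z\lambda_{h,k}(z,z',x)\le2\nu(z',\tau_k).\tag{B.6}$$

Let $h\le j\le k$ and $x_j=(\tau_j,g_j)\in\mathcal X_j$. The sum of $q^h_{z,z'}$ over the extensions of $x_j$ in $\mathcal X_k$ is at most $q^h_{z,z'}(x_j)$. Its sum over the extensions of $\tau_h$ is at most one. Applying the first bound in (B.6) at level $j$, and then (B.3), we find

$$\lambda_{h,k}\{x\text{ extends }x_j\}\le2\bar{\mathbb P}(\tau_j)\,\pi(g_j\mid\tau_j),\qquad\lambda_{h,k}\{x\text{ extends }\tau_h\}\le2K\,\bar{\mathbb P}(\tau_h)\,b(\tau_h).\tag{B.7}$$

Call $x$ *suppressed* if $\hat\pi(g_j\mid\tau_j)<\pi(g_j\mid\tau_j)/2$ for some $j\in\{h,\dots,k\}$. At such a step, $\pi\le2|\hat\pi-\pi|$. By (B.7) and (B.1), the suppressed paths have mass at most $4K^L\delta$. Let $\lambda^\circ$ be the restriction of $\lambda_{h,k}$ to the other paths.

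Suppose that $x$ is not suppressed and $b(x)\le u$. Then either $b(\tau_h)\le u$, or $\pi(g_j\mid\tau_j)\le2u$ for some $j\in\{h,\dots,k\}$. By (B.7) and (B.1), for all $u\ge0$,

$$\lambda^\circ\{b(x)\le u\}\le2K^hu+\sum_{j=h}^k4K^ju\le10K^Lu.\tag{B.8}$$

**Step 4. Bound the Regret by the Information Gain.**

Fix $u_0\in[0,1]$ with $\varphi(u_0)>0$, and put

$$f(u)=\frac1{\varphi(\max\{u,u_0\})},\qquad\Gamma=\int_0^1f(u)\,\mathrm du.$$

The function $f$ is nonincreasing, so each nonempty set $\{f>y\}$ is an interval starting at $0$. Applying (B.8) to these intervals and integrating over $y$ gives $\int f(b(x))\,\mathrm d\lambda^\circ\le10K^L\Gamma$. By Lemma 4.3,

$$\int_{b>u_0}\frac{\mathrm d\lambda^\circ}{\sigma(x)}\le40\,\ell\,(2K)^LK^L\,\Gamma\le10\,\ell\,(2K)^{2L}\,\Gamma,$$

where the last inequality uses $L\ge2$. The Cauchy–Schwarz inequality and (B.6) now give

$$\int_{b>u_0}D_z(x)\,\mathrm d\lambda^\circ\le\Big(\int_{b>u_0}\frac{\mathrm d\lambda^\circ}{\sigma(x)}\Big)^{1/2}\Big(\int\sigma(x)D_z(x)^2\,\mathrm d\lambda_{h,k}\Big)^{1/2}\le(2K)^L\sqrt{20\,\ell\,\Gamma I_t}.$$

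The same bound holds for $D_{z'}$, by the second half of (B.6).

On the suppressed paths and on those with $b\le u_0$, we use $D_{z,z'}\le1$. Their total mass is at most $4K^L\delta+10K^Lu_0$. There are at most $L^2$ pairs $(h,k)$ in (B.5), so

$$\mathrm{reg}_t\le L\epsilon+20L^3K^Lu_0+10L^3K^L\delta_t+18L^3(2K)^L\sqrt{\ell\,\Gamma I_t}.\tag{B.9}$$

**Step 5. Sum over Episodes.**

When $o_{h+1}$ is observed after $x$, the log-posterior of the true $z$ increases by $\log\big(\mathbb P_z(o_{h+1}\mid x)/\bar{\mathbb P}(o_{h+1}\mid x)\big)$. By Pinsker's inequality, the conditional mean of this increment is at least $2D_z(x)^2$. The first observation of an episode leaves the posterior unchanged. The increments telescope over all steps and episodes, and a log-posterior is nonpositive. Hence

$$2\sum_{t=1}^T\mathbb EI_t\le\mathbb E\big[-\log\mathcal P_{\mathcal Z}(z)\big]\le d.$$

It follows that $\sum_t\mathbb E\sqrt{I_t}\le\sqrt{dT/2}$, and (B.9) gives

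$$\mathrm{BReg}(T)\le LT\epsilon+20L^3K^LTu_0+13L^3(2K)^L\sqrt{\ell\,\Gamma\,dT}+10L^3K^L\sum_{t=1}^T\mathbb E\delta_t.\tag{B.10}$$

**Step 6. Evaluate $\Gamma$ and Conclude.**

Let $\gamma=\mathsf R_\alpha/T=\rho^\alpha/\sqrt n\in(0,1]$. Since $m/\sqrt n\ge1/\rho$, we have $m\gamma\ge\rho^{\alpha-1}$.

In case (i), $\epsilon=\gamma/2$, and we take $u_0=0$. Let $u_1=(\epsilon m^{1-L})^{1/L}$. The range $u\ge1/m$ contributes at most $\log m$ to $\Gamma$. On the remaining range, $\varphi(u)=\epsilon+m^{L-1}u^L$. Therefore

$$\Gamma\le\log m+\frac{u_1}\epsilon+\int_{u_1}^\infty\frac{\mathrm du}{m^{L-1}u^L}\le\log m+2(m\epsilon)^{-\frac{L-1}L}\le\log m+4\rho^{2\alpha}.$$

The last inequality uses $(1-\alpha)(L-1)/L=2\alpha$, which holds for $\alpha=\alpha_{\rm any}$.

In case (ii), $\epsilon=0$, and we take $u_0=\gamma$. If $\gamma\ge1/m$, then $\Gamma=1+\log(1/\gamma)\le\ell$. Otherwise,

$$\Gamma\le(m\gamma)^{1-L}+\int_\gamma^\infty\frac{\mathrm du}{m^{L-1}u^L}+\log m\le2(m\gamma)^{1-L}+\log m\le2\rho^{2\alpha}+\log m.$$

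Here we used $(1-\alpha)(L-1)=2\alpha$, which holds for $\alpha=\alpha_{\rm faith}$.

In both cases $\Gamma\le4\ell\rho^{2\alpha}$, so the third term of (B.10) is at most $26L^3(2K)^L\ell\,\mathsf R_\alpha$. The first two terms together are at most $5L^3(2K)^L\mathsf R_\alpha$. This proves Theorem 5.1, and with it Theorem 4.4. ∎
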